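# How Much Can Overlapping Chunks Help Byzantine Robust Aggregation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Implementations of strong robust aggregators cut $d$-dimensional vectors into disjoint chunks of $m$ coordinates. The HiDRA attack of Choudhary, Kolluri and Saxena exploits this. By corrupting an $\epsilon$ fraction of the vectors, it shifts the result by $\Omega(\sqrt{\epsilon d/m})$ standard deviations. We ask what changes if the chunks overlap, so that a coordinate lies in $r$ chunks on average, and if the per-chunk results may be combined in any way.

We show that the best possible worst-case bias, in standard deviations, is
$$\Theta\left(\sqrt{\epsilon\left(1+\frac{d}{m\cdot\min\{m,\log 2r\}}\right)}\right).$$
Overlap thus multiplies the effective chunk size by $\log 2r$, until that size reaches $m^2$. Chunks of $\Theta(\sqrt d)$ coordinates are necessary and sufficient for dimension-independent bias. The lower bound is an attack that makes every chunk exactly symmetric about the origin. The matching defense chooses its chunks along walks in an expander and reconciles them by semidefinite programming.

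## 1. Introduction

A robust aggregator estimates the mean of $n$ vectors after an adversary has replaced an $\epsilon$ fraction of them. Let $\sigma^2$ be the largest variance of the clean vectors in any direction. A *strong* aggregator has bias $O(\sqrt\epsilon)\,\sigma$ in every dimension [3].

To apply such aggregators to neural network gradients, Zhu et al. [2] run them separately on disjoint chunks of coordinates. Choudhary, Kolluri and Saxena [1] showed that this forfeits the guarantee. Their attack stays just under the filtering threshold in each chunk, and the squared errors add up over the $d/m$ chunks.

An obvious repair is to let the chunks overlap. One could use sliding windows, average over several partitions, or check chunks against one another. Once every pair of coordinates shares a chunk, the defender even knows the whole covariance matrix of its input. *How much bias can overlap remove, and how much overlap does that take?*

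**Our work.** We answer both questions up to constant factors (Table 1). The answer is governed by
$$\kappa=\min\{m,\ \log_2 2r\}.$$
The best layout with chunk size $m$ and redundancy $r$ is as good as disjoint chunks of size $m\kappa$, and no better.

*Table 1. Worst-case bias in units of $\sigma$, for $m\le d$.*

| Chunks | Defender | Bias | Source |
|---|---|---|---|
| Disjoint | Fixed-threshold filter in each chunk | $\Omega(\sqrt{\epsilon d/m})$ | [1] |
| Disjoint | Best possible | $\Theta(\sqrt{\epsilon d/m})$ | This paper |
| Best layout with $r\le 2^m$ | Best possible | $\Theta(\sqrt\epsilon+\sqrt{\epsilon d/(m\log 2r)})$ | This paper |
| All sets of size $m$ | Best possible | $\Theta(\sqrt\epsilon+\sqrt{\epsilon d}/m)$ | This paper |

**Small chunks can be strong.** A strong aggregator never needs the joint distribution of more than $O(\sqrt d)$ coordinates. This holds with no tail or independence assumption on the clean vectors.

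**The cost is exponential.** A strong aggregator with chunk size $m$ needs $\log 2r=\Omega(d/m)$. A constant amount of overlap improves the bias by only a constant factor, whatever is computed inside the chunks.

**Our contribution.** Theorem 1 extends the vulnerability found in [1] from one family of filters on disjoint chunks to every chunked aggregator on every layout. Theorem 2 gives an explicit matching defense. To our knowledge, it is the first chunked aggregator with bias asymptotically below $\sqrt{\epsilon d/m}\,\sigma$. The results are theoretical, and we have not optimized constants.

## 2. Background & Problem Setup

### 2.1 The Problem: Aggregating from Chunks

The clean vectors $X=(x_1,\dots,x_n)$ in $\mathbb R^d$ have mean $\mu$ and covariance $\Sigma=\frac1n\sum_i(x_i-\mu)(x_i-\mu)^\top$. We put $\sigma^2=\|\Sigma\|$, where matrix norms are spectral unless marked otherwise. An *$\epsilon$-corruption* $Y$ differs from $X$ in at most $\epsilon n$ vectors. The *bias* of an output is its Euclidean distance from $\mu$.

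An *$(m,r)$-layout* is a family of subsets $S\subseteq[d]$, called *chunks*, that cover $[d]$ and satisfy
$$|S|\le m,\qquad \sum_S|S|\le rd.$$
The *view* of $Y$ on $S$ is the multiset of restrictions $y_i|_S$. A *chunked aggregator* is any function, possibly randomized, of all the views.

The model limits neither computation nor the amount a chunk may report. Its one restriction is that senders are not tracked from one chunk to another. Algorithm 6 of [1] is an example with $r=1$.

Lower bounds in this model also apply to per-chunk rules that use sender identities, provided their outputs are concatenated or combined linearly. Averaging such a rule over all orderings of the senders makes it a function of the views. By convexity, this does not increase its worst-case expected bias.

### 2.2 Threat Model

The adversary knows $X$ and the layout. Our attack succeeds even if the defender knows $\epsilon$ and $\sigma$ exactly. Our defense uses only $\epsilon$.

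## 3. The Mirror Attack

The attack builds an input $Y$ with the same views as $-Y$. The defender then cannot tell whether the clean mean is $\mu$ or $-\mu$.

### 3.1 Warm up: Chunks of One Coordinate

Take the standard basis vectors $e_1,\dots,e_N$ as honest vectors, with $N\approx1/\epsilon$. Add one corrupted vector, $-(1,\dots,1)$. Each coordinate contains one $+1$, one $-1$, and otherwise zeros, so its view is symmetric.

Now copy this gadget into $\mathbb R^d$ many times. In each copy, every coordinate imitates a random one of the $N$ gadget coordinates. The honest vectors have variance about $\epsilon$ in every direction and a mean of length about $\epsilon\sqrt d$. The bias is therefore about $\sqrt{\epsilon d}\,\sigma$.

### 3.2 Attacking Overlapping Chunks

In general we need a gadget that is symmetric on every $D$ coordinates. We place each copy on a set that meets every chunk in at most $D$ coordinates. The parameters are as follows.

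- $D$ is the least power of two that is at least $\min\{m,4\log_2 2r\}$.
- $N$ is the least power of two that is at least $4D^2/\epsilon$.
- $\rho=1$ if $m\le4\log_2 2r$, and $\rho=D/(8m)$ otherwise.
- $q=\rho/N$ and $K=\lceil100d^2/q^2\rceil$.

In both cases,
$$D\le8\kappa,\qquad q\ge\frac{\epsilon}{512\,m\kappa}.\tag{1}$$

**Algorithm 1 (Mirror).** Repeat the following independently $K$ times.

1. Draw the set $A\subseteq[d]$ of Lemma 1.2 and an independent, uniformly random map $\chi:[d]\to[N]$.
2. Define $\Phi:\mathbb R^N\to\mathbb R^d$ by $(\Phi u)_j=u_{\chi(j)}$ for $j\in A$, and $(\Phi u)_j=0$ otherwise.
3. Output $\Phi u$ for every vector $u$ in the gadget of Lemma 1.1. Call $\Phi u$ honest if $u$ is honest.

### 3.3 Theoretical Analysis

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Fix $0<\epsilon<1/2$, an $(m,r)$-layout, and $n\ge(dm)^2(2\kappa/\epsilon)^{C_0\kappa}$. There is a clean set $X$ with $\mu\ne0$, and an $\epsilon$-corruption $Y$ with the same views as $-Y$, such that*
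$$\|\mu\|\ge c_0\sqrt{\epsilon\left(1+\frac d{m\kappa}\right)}\;\sigma .$$
*Every chunked aggregator has expected bias at least $\|\mu\|$ on one of $(X,Y)$ and $(-X,-Y)$.*

*Proof.* We use Lemmas 1.1–1.3 below, which are proved in Appendix A. The last assertion follows from the first. The two instances have the same views and the same $\sigma$, and every output $o$ satisfies $\|o-\mu\|+\|o+\mu\|\ge2\|\mu\|$.

Suppose first that $d\le m\kappa$. Let $Y$ contain $\lfloor\epsilon n/2\rfloor$ copies each of $e_1$ and $-e_1$, with all other vectors zero. Obtain $X$ by replacing the copies of $-e_1$ with zero. Then $\|\mu\|^2/\sigma^2\ge\epsilon/4$, which suffices.

Now suppose that $d>m\kappa$. Fix an outcome of Algorithm 1 that satisfies Lemma 1.3. It has $n_0\le2KN^{2D+1}$ vectors, so $n_0\le\epsilon n/6$ by (1) if $C_0$ is large.

Form $Y$ from $\lfloor n/n_0\rfloor$ copies of this output, padded with zero vectors. On any chunk, $\Phi u$ is a linear function of at most $D$ coordinates of $u$. By Lemma 1.1, all views of $Y$ are symmetric.

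Obtain $X$ by replacing the padding and the corrupted vectors with the mean of the honest vectors. This changes at most $\epsilon n/6+5\epsilon n/6$ vectors. By Lemma 1.3, $\sigma^2\le3q$ and $\|\mu\|^2\ge dq^2/32$. Hence $\|\mu\|^2\ge(dq/96)\,\sigma^2$, and (1) finishes the proof. ∎

**Lemma 1.1.** *There is a multiset of at most $2N^{2D+1}$ vectors in $\mathbb R^N$ whose view on any $D$ coordinates is invariant under negation. Its honest part consists of equally many copies of $e_1,\dots,e_N$. The remaining vectors make up at most a $5\epsilon/6$ fraction.*

**Lemma 1.2.** *There is a random set $A\subseteq[d]$ such that:*

1. *$|A\cap S|\le D$ for every chunk $S$;*
2. *$\Pr[j\in A]\le\rho$ for all $j$, and $\Pr[j\in A]\ge\rho/2$ for at least $d/2$ coordinates $j$;*
3. *$\operatorname{Cov}(1_A)\preceq\rho N\,I$.*

**Lemma 1.3.** *With probability at least $2/3$, the honest vectors output by Algorithm 1 have covariance at most $3qI$ and a mean of length at least $q\sqrt{d/32}$.*

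**Secret layouts.** Apply Theorem 1 to the layout of all $m$-sets. For large $n$, one pair of inputs then forces bias $\Omega(\sqrt{\epsilon d}/m)\,\sigma$, even if the chunks are chosen secretly or adaptively.

**The number of vectors.** For fixed $r$ and $\epsilon$, the attack needs only polynomially many vectors. Exponential dependence on $\kappa$ cannot be avoided in general, because the views on all $m$-sets determine the multiset $Y$ when $n<2^m$. This follows from the standard fact that a nonzero finitely supported signed measure with vanishing $m$-wise marginals has at least $2^{m+1}$ atoms. To prove that fact, split on a coordinate where two atoms differ and use induction on $m$.

## 4. Is the Attack Optimal?

We now build a layout on which the attack is optimal up to a constant. Replacing $\epsilon$ by $\lfloor\epsilon n\rfloor/n$, we assume that $\epsilon n$ is an integer. If it is zero, the ordinary mean is exact, so we assume it is positive.

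### 4.1 Chunks from Expander Walks

Put $k=\lfloor\min\{m/3,(\log_2r)/10\}\rfloor$ and suppose that $k\ge2$. Split the coordinates into *blocks* of size $\lfloor m/(3k)\rfloor$. Split the blocks into *groups* of $k^2$, padding the last group with dummy zero coordinates.

Identify the blocks of each group with the vertices of the Margulis–Gabber–Galil graph on $\mathbb Z_k^2$. This explicit $8$-regular multigraph is generated by four permutations and their inverses. Its second adjacency eigenvalue is at most $5\sqrt2$ [18, Theorem 8.2], so its random walk has spectral gap greater than $1/10$.

A *patch* consists of the blocks on a walk with $k$ vertices, together with any one block of the same group. A *chunk* is a union of two patches of the same group.

A chunk has at most $2k+2\le3k$ blocks, hence at most $m$ coordinates. Each group has at most $(k^48^{k-1})^2\le2^{10k}\le r$ chunks. We therefore have an $(m,r)$-layout.

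If $k\le1$, then $\kappa=O(1)$. In that case each group is a single block of $m$ coordinates, which is also its only patch and its only chunk. In either case, a group has $\Omega(m\kappa)$ and at most $m^2$ coordinates.

### 4.2 Filtering from the Views

We treat each group separately, so for now all vectors are restricted to one group. The defender cannot assign a weight to a whole vector. Instead it weights the entries of the views and requires these weights to be consistent.

For each set $T$ of blocks contained in a chunk, let $\nu_T$ be a nonnegative measure on the values in the view on $T$. Require $\nu_T$ to be the marginal of $\nu_{T'}$ whenever $T\subseteq T'$. These measures define a linear functional $\Lambda$ on sums of functions that each depend on one chunk:
$$\Lambda\Big(\sum_Sf_S\Big)=\sum_S\int f_S\,d\nu_S.$$

This value does not depend on how the sum is written. Indeed, every function has a canonical expansion $f=\sum_Tf^T$, where $f^T(y)=\sum_{R\subseteq T}(-1)^{|T\setminus R|}f(y|_R,0)$. A function of the chunk $S$ has only terms with $T\subseteq S$. Consistency then gives $\Lambda(f)=\sum_T\int f^T\,d\nu_T$.

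Call a linear functional on this space *positive* if it is nonnegative on $f^2$ whenever $f$ is a sum of real functions that each depend on one patch. Write $\mathbb E_Y$ for the average over $Y$, which the views determine on this space. A *filter* is a functional $\Lambda$ of the above form such that
$$\Lambda(1)=1-\epsilon,\qquad \Lambda\text{ is positive},\qquad\mathbb E_Y-\Lambda\text{ is positive}.$$
If $G$ is a set of $(1-\epsilon)n$ uncorrupted indices, then $\Lambda_G(f)=\frac1n\sum_{i\in G}f(x_i)$ is a filter.

Positivity is a semidefinite constraint on a matrix indexed by pairs consisting of a patch and an observed value. The filters thus form a compact convex set with a semidefinite description of size $\operatorname{poly}(n,r)$.

For a candidate center $c$, define
$$M_\Lambda(c)=\Lambda\big((y-c)(y-c)^\top\big),\qquad\lambda(c)=\min_{\text{filters }\Lambda}\|M_\Lambda(c)\|.$$
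By the minimax theorem, there is a matrix $W_c\succeq0$ of trace one with $\operatorname{tr}(W_cM_\Lambda(c))\ge\lambda(c)$ for every filter. *Solving the program at $c$* means finding $\lambda(c)$, an optimal filter, and $W_c$. We treat these semidefinite programs as solved exactly.

Since $M_{\Lambda_G}(c)\preceq\Sigma+(\mu-c)(\mu-c)^\top$, we have
$$\lambda(c)\le\sigma^2+(\mu-c)^\top W_c(\mu-c)\le\sigma^2+\|\mu-c\|^2.\tag{2}$$

**Algorithm 2.** Do the following in each group, and concatenate the outputs.

1. Find a center $c$ by Lemma 2.4.
2. Find an optimal filter $\Lambda$ at $c$.
3. Output $\Lambda(y)/(1-\epsilon)$.

### 4.3 Optimality Analysis

**Theorem 2.** *For all $n,d,m,r$ and all $\epsilon\le0.49$, Algorithm 2 is a deterministic chunked aggregator on an $(m,r)$-layout, with bias*
$$O\left(\sqrt{\epsilon\left(1+\frac d{m\kappa}\right)}\right)\sigma.$$
*It solves $O(\log2m)$ programs of size $\operatorname{poly}(n,m,r)$ in each of $O(1+d/(m\kappa))$ groups.*

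*Proof.* Restricting to a group does not increase $\sigma$. By Lemma 2.4, the center chosen in a group is within $O(\sigma)$ of that group's clean mean. By Lemma 2.2, the group's output then has error $O(\sqrt\epsilon)\,\sigma$. Summing the squared errors over the groups proves the theorem. ∎

The main tool is Lemma 2.1. It gives a bounded function that behaves like $\exp(i\sum_jz_j)$, with the sum taken over all $k^2$ blocks, although each of its terms involves only $O(k)$ blocks. We extend functionals to complex-valued functions by linearity. All four lemmas are proved in Appendix A.

**Lemma 2.1.** *There are a function $\Psi$ and a number $s_*\in[\pi,4]$ with the following properties. For each block $j$, let $z_j$ be a real function of that block, and put $s=\sum_jz_j$. Then $\Psi=\Psi(z)$ is a sum of functions of single chunks, and:*

1. *$|\Psi|\le1$, and $|\Lambda(\Psi)|\le\Lambda(1)$ for every positive $\Lambda$;*
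2. *$|\Lambda(\Psi-1-is)|\le18\,\Lambda(s^2+\|z\|_2^2)$ for every positive $\Lambda$;*
3. *$|\Psi+1|\le|s-s_*|+12\|z\|_2$.*

**Lemma 2.2.** *If $\Lambda$ is an optimal filter at $c$, then*
$$\left\|\frac{\Lambda(y)}{1-\epsilon}-\mu\right\|\le50\sqrt\epsilon\,\big(\sigma+\|\mu-c\|\big).$$

**Lemma 2.3.** *There is an absolute constant $C_1\ge1$ such that $\|\mu-c\|\le C_1\big(\sigma+\sqrt{\lambda(c)}\big)$ for every $c$.*

**Lemma 2.4.** *A center with $\|\mu-c\|=O(\sigma)$ can be found from the views by solving $O(\log2m)$ programs.*

> Together, Theorems 1 and 2 show that some $(m,r)$-layout supports an aggregator that is strong for all $n$ if and only if $m=\Omega(\sqrt d)$ and $\log2r=\Omega(d/m)$.

## 5. Related Work

**Chunked aggregators.** The closest work is [1], which attacks the implementation in [2]. That attack uses the slack in a fixed filtering threshold. Its analysis does not address other per-chunk rules, other ways of combining chunks, or overlap.

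**Aggregators that track senders.** Strong aggregation is possible in nearly linear time with access to whole vectors [4, 5]. Lee et al. [6] propose a randomized whole-vector filter and evaluate it against HiDRA. Kane et al. [7] process disjoint chunks in sequence while retaining each sender's history, and obtain bias $O(\sqrt\epsilon\log(d/m))\,\sigma$. These methods lie outside our model. Theorem 1 shows that moderate overlap cannot substitute for their ability to follow a sender across chunks. Hu and Reingold [8] study robust mean estimation with missing entries, a different form of partial observation.

**Polynomial approximation.** The square-root phenomenon in our bounds goes back to the approximate degree of OR [9]. Our gadget uses alternating weights on square nodes, as in Špalek's dual polynomial [10]. The connection between approximate degree and matching marginals is developed in [11]. Related tradeoffs between the degree and the coefficient size of approximating polynomials appear in [12, 13]. Lemma 1.2 adapts the standard method of random restrictions. It additionally controls the covariance, and it depends on the redundancy rather than on the number of chunks.

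**Quantum walks.** Lemma 2.1 borrows its phases and its approximate eigenvector from the quantum mean estimator of Kothari and O'Donnell [14]. We replace their global reflection with a walk in the style of Szegedy [15], and analyze it with an electrical flow as Belovs does [16]. This is what keeps the redundancy at $2^{O(k)}$. Reading quantum amplitudes as low-degree functions is the polynomial method [17]. Our aggregator itself is classical.

**Robust mean estimation.** Bounded, nearly linear influence functions are a standard tool; see Catoni [19]. Our positivity constraints follow the sum-of-squares approach of [20, 21]. The idea of improving a center with a dual solution comes from [4].

## 6. Conclusion & Future Work

Overlap raises the effective chunk size from $m$ to $\Theta(m\min\{m,\log2r\})$. It can restore dimension-independent bias with chunks of size $O(\sqrt d)$, but only with redundancy exponential in $d/m$.

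Three questions remain open. The lower bound needs many vectors, so the optimal bias for small $n$ is not determined. Its dependence on $r$ assumes that the adversary knows the layout. Finally, our defense combines chunks nonlinearly, and we do not know whether a linear combination of per-chunk outputs can match it.

## Appendix A. Complete Proofs

### Proof of Lemma 1.1

For $1\le j\le D$, put
$$b_j=\frac{2D^2}{j^2}\binom{2D}{D+j}\Big/\binom{2D}{D}.$$
Then $\sum_jb_j\le\pi^2D^2/3\le5\epsilon N/6$.

Let $P$ be a polynomial of degree at most $D$ with $P(0)=0$, and let $R(x)=P(x)/x$. The polynomial $j\mapsto R(j^2/D^2)$ has degree less than $2D$, so its finite difference of order $2D$ vanishes:
$$\sum_{j=-D}^D(-1)^j\binom{2D}{D+j}R(j^2/D^2)=0.$$
Since $R(0)=P'(0)$, this says that
$$P'(0)+\sum_{j=1}^D(-1)^jb_jP(j^2/D^2)=0.\tag{3}$$

Identify $[N]$ with the field of order $N$. Since $D^2$ divides $N$, we can fix a subset $E_j$ of size $Nj^2/D^2$. Let $B_j$ list the $N^D$ vectors $(1[g(a)\in E_j])_{a\in[N]}$, where $g$ ranges over the polynomials of degree less than $D$ over this field. Any $D$ coordinates of a uniformly random member of $B_j$ are independent Bernoulli variables with mean $j^2/D^2$.

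Put $H=N^D(2D)!$. The gadget contains:

- $H$ honest copies of each $e_a$;
- $Hb_j/N^D$ corrupted copies of $(-1)^ju$, for each $j$ and each $u$ in $B_j$.

The second multiplicity equals $2D^2(D!/j)^2\binom{2D}{D+j}$, which is an integer. There are $HN\le N^{2D+1}$ honest vectors and $H\sum_jb_j\le(5\epsilon/6)HN$ corrupted ones.

Let $h$ be an odd function of at most $D$ coordinates. Let $P(x)$ be its expectation when the coordinates are independent Bernoulli variables with mean $x$. Then $\deg P\le D$, $P(0)=0$, and $P'(0)=\sum_ah(e_a)$. The sum of $h$ over the gadget is $H$ times the left side of (3), so it is zero. Taking $h(u)=1[u|_T=w]-1[u|_T=-w]$ shows that the view on $T$ is symmetric. ∎

### Proof of Lemma 1.2

If $m\le4\log_22r$, then $D\ge m$ and $\rho=1$, so $A=[d]$ works.

Otherwise, let $J$ be the set of coordinates that lie in at most $2r$ chunks. Then $|J|\ge d/2$. Form $A_0$ by keeping each element of $J$ independently with probability $\rho$. Obtain $A$ by deleting all coordinates that lie in a chunk $S$ with $|S\cap A_0|>D$. Property 1 holds by construction.

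Since $m\rho=D/8$ and $D\ge4\log_22r$,
$$p:=\Pr[\operatorname{Bin}(m,\rho)\ge D-1]\le\frac{(D/8)^{D-1}}{(D-1)!}\le8(e/8)^D\le8(2r)^{-6}\le\frac1{8r^2}.$$
For $j\in J$, a union bound gives $\Pr[j\in A]\ge\rho(1-2rp)\ge\rho/2$. This proves Property 2.

Fix a unit vector $v$. For $l\in J$, let $\Delta_l$ be the change in $\langle v,1_A\rangle$ when $l$ is switched from absent to present in $A_0$. The switch can add $l$ to $A$. It can also delete the elements of those chunks $S\ni l$ that contain exactly $D$ other elements of $A_0$. At most $2rD$ elements are deleted, so Cauchy–Schwarz gives
$$\Delta_l^2\le2v_l^2+4rD\sum_{S\ni l}\ \sum_{j\in(S\cap J)\setminus\{l\}}v_j^2\,1\big[j\in A_0,\ |(S\cap A_0)\setminus\{j,l\}|=D-1\big].$$
Each indicator has expectation at most $\rho p$, and each $j\in J$ occurs for at most $2rm$ pairs $(l,S)$. The Efron–Stein inequality now gives
$$\operatorname{Var}\langle v,1_A\rangle\le\rho\sum_{l\in J}\mathbb E\Delta_l^2\le\rho\,(2+8r^2Dm\rho p)\le\rho\,(2+D^2/8)\le\rho N.\qquad∎$$

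### Proof of Lemma 1.3

Fix $a\in[N]$, and let $x=\Phi e_a$ and $\mu_0=\mathbb Ex$. Given $A$, the coordinates of $x$ in $A$ are independent Bernoulli variables with mean $1/N$. By Lemma 1.2 and the law of total covariance,
$$\|\mu_0\|^2\ge\frac{dq^2}8,\qquad\operatorname{Cov}(x)\preceq\frac\rho NI+\frac{\operatorname{Cov}(1_A)}{N^2}\preceq2qI.$$

Let $\hat\mu$ and $\hat M$ be the averages of $x$ and $(x-\mu_0)(x-\mu_0)^\top$ over the honest output. The $K$ copies are independent, and $\|x-\mu_0\|^2\le d$ always. Hence
$$\mathbb E\|\hat\mu-\mu_0\|^2\le d/K,\qquad\mathbb E\|\hat M-\operatorname{Cov}(x)\|_F^2\le d^2/K.$$
By Markov's inequality, with probability at least $1-0.32-0.01$ we have both $\|\hat\mu-\mu_0\|^2\le dq^2/32$ and $\|\hat M-\operatorname{Cov}(x)\|_F\le q$. Then $\|\hat\mu\|\ge q\sqrt{d/32}$, and the empirical covariance is at most $\hat M\preceq3qI$. ∎

### Proof of Lemma 2.1

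If the group is a single block, take $\Psi=e^{is}$ and $s_*=\pi$. Every nonnegative function is then a square, so the claims follow from pointwise bounds. From now on, assume $k\ge2$.

*The walk.* Consider complex functions on the $8k^2$ directed edges of the graph. Let $\langle f,g\rangle$ be the average of $\bar fg$, so that the constant function $\mathbf1$ has norm one. We view a function on vertices as a function of the tail of an edge.

Let $\Pi$ be the orthogonal projection that averages over the eight edges with a common tail. Let $R$ reverse edges. Put
$$a_j=\frac{kz_j}2,\qquad\omega_j=\frac{1+ia_j}{1-ia_j},\qquad U=R\big(\omega\Pi-(I-\Pi)\big),\qquad\Psi=\langle\mathbf1,U^k\mathbf1\rangle.$$
Multiplication by $\omega$ is unitary and commutes with $\Pi$, so $U$ is unitary. Thus $|\Psi|\le1$.

An entry $U(\alpha,\beta)$ vanishes unless the head of $\alpha$ is the tail of $\beta$, and it depends only on $z$ at that vertex. For $|h|\le k$, each entry of $U^h$ is therefore a sum of functions that each depend on a walk with at most $k$ vertices. After multiplication by a linear function of $z$, it is still a sum of functions of single patches.

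*An almost fixed vector.* The average of the $a_j$ is $a_0=s/(2k)$. Let $P$ be the transition matrix of the graph, and solve $(I-P)\varphi=a-a_0$. Define the flow $F(j\to j')=\varphi(j)-\varphi(j')$. It is linear in $z$, and the spectral gap gives
$$RF=-F,\qquad\Pi F=a-a_0,\qquad\|F\|^2=2\langle\varphi,(I-P)\varphi\rangle\le20\|a-a_0\|^2.$$

Put $\psi=(1-ia_0)\mathbf1-iF$ and $\delta=\mathbf1-\psi$. Since $F\perp\mathbf1$ and $\|a\|^2=\|z\|_2^2/4$,
$$\|\delta\|^2=a_0^2+\|F\|^2\le5\|z\|_2^2.\tag{4}$$
Since $\Pi\psi=1-ia$, we have $(\omega\Pi-(I-\Pi))\psi=(1+ia_0)\mathbf1+iF$. Therefore
$$U\psi=(1+ia_0)\mathbf1-iF=\psi+\frac{is}k\mathbf1.\tag{5}$$

*Claims 1 and 2.* Consider vector-valued functions of $y$ whose entries are sums of functions of single patches. For positive $\Lambda$, the form $\Lambda\langle f,g\rangle$ is positive semidefinite on them. Its seminorm $\|\cdot\|_\Lambda$ thus satisfies the triangle and Cauchy–Schwarz inequalities. All vectors used below belong to this class.

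The pointwise identity $\|U^k\mathbf1\|^2=1$ gives $|\Lambda(\Psi)|\le\|\mathbf1\|_\Lambda\|U^k\mathbf1\|_\Lambda=\Lambda(1)$. This is Claim 1.

Let $\xi_h=(U^h-I)\mathbf1$. For $0\le h\le k$, equation (5) gives
$$\xi_h=\frac{is}k\sum_{l=0}^{h-1}U^l\mathbf1+(U^h-I)\delta.\tag{6}$$
Put $\alpha=\Lambda(s^2)^{1/2}$ and $\eta=\|\delta\|_\Lambda$. The identities $\|sU^l\mathbf1\|^2=s^2$ and $\|U^h\delta\|^2=\|\delta\|^2$ hold pointwise, so $\|\xi_h\|_\Lambda\le\alpha+2\eta$. The same bound holds for $\xi_{-k}$, because $\|\xi_{-k}\|^2=\|\xi_k\|^2$ pointwise.

Taking the inner product of $\mathbf1$ with (6) at $h=k$ gives
$$\Psi-1-is=\frac ik\sum_{l=0}^{k-1}\langle s\mathbf1,\xi_l\rangle+\langle\xi_{-k},\delta\rangle.$$
Hence
$$|\Lambda(\Psi-1-is)|\le(\alpha+\eta)(\alpha+2\eta)\le\tfrac52\alpha^2+\tfrac72\eta^2.$$
By (4), $5\|z\|_2^2-\|\delta\|^2$ is a nonnegative quadratic form in $z$, and hence a sum of squares of linear forms. So $\eta^2\le5\Lambda(\|z\|_2^2)$, and Claim 2 follows.

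*Claim 3.* Let $a_*=\tan(\pi/(2k))$ and $s_*=2ka_*\in[\pi,4]$. Then $\omega_*=(1+ia_*)/(1-ia_*)=e^{i\pi/k}$. By (5),
$$U\psi-\omega_*\psi=i(a_0-a_*)(1+\omega_*)\mathbf1-i(1-\omega_*)F.$$
This vector has norm at most $(|s-s_*|+\pi\|\delta\|)/k$. Telescoping over $k$ steps and using $\omega_*^k=-1$ gives $\|U^k\psi+\psi\|\le|s-s_*|+\pi\|\delta\|$. By (4),
$$|\Psi+1|\le\|U^k\mathbf1+\mathbf1\|\le|s-s_*|+(\pi+2)\|\delta\|\le|s-s_*|+12\|z\|_2.\qquad∎$$

### Proof of Lemma 2.2

Let a superscript $j$ denote restriction to block $j$. For a unit vector $v$ and $t>0$, apply Lemma 2.1 with
$$z_j=t\langle v^j,y^j-c^j\rangle,\qquad s=t\langle v,y-c\rangle.\tag{7}$$
Since $\sum_j\|v^j\|^2=1$, every filter $\Lambda'$ satisfies $\Lambda'(s^2+\|z\|_2^2)\le2t^2\|M_{\Lambda'}(c)\|$. Claim 2 for $\Lambda'$ and Claim 1 for $\mathbb E_Y-\Lambda'$ give
$$|\Lambda'(\Psi-1-is)|\le36t^2\|M_{\Lambda'}(c)\|,\qquad|\mathbb E_Y\Psi-\Lambda'(\Psi)|\le\epsilon.\tag{8}$$

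Put $b=\sigma+\|\mu-c\|$. Both $\|M_\Lambda(c)\|$ and $\|M_{\Lambda_G}(c)\|$ are at most $b^2$, and $\Lambda(1)=\Lambda_G(1)$. Applying (8) to both filters gives
$$|(\Lambda-\Lambda_G)\langle v,y-\mu\rangle|\le\inf_{t>0}\left(\frac{2\epsilon}t+72tb^2\right)=24\sqrt\epsilon\,b.$$
By Cauchy–Schwarz,
$$|\Lambda_G\langle v,y-\mu\rangle|=\Big|\frac1n\sum_{i\notin G}\langle v,x_i-\mu\rangle\Big|\le\sqrt\epsilon\,\sigma.$$
Add these bounds, divide by $1-\epsilon\ge1/2$, and maximize over $v$. ∎

### Proof of Lemma 2.3

Let $\Lambda$ be optimal at $c$. Put $\tau=\sigma+\sqrt{\lambda(c)}$ and $\Delta=\|\mu-c\|$, and assume that $\Delta>0$.

We first bound the error in each block. On block $j$, both $\Lambda$ and $\Lambda_G$ are measures of mass $1-\epsilon$. Both are dominated by the empirical distribution of $Y$, because indicator functions are squares. Their pointwise minimum therefore has mass at least $1-2\epsilon\ge1/50$. For a unit vector $w$ supported on the block, the triangle inequality in $L^2$ of this minimum gives
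$$\frac{|\langle w,\mu-c\rangle|}{\sqrt{50}}\le\Lambda\big(\langle w,y-c\rangle^2\big)^{1/2}+\Lambda_G\big(\langle w,y-\mu\rangle^2\big)^{1/2}\le\tau.$$
Thus $\|\mu^j-c^j\|^2\le50\tau^2$ for every $j$.

Now use (7) with $v=(\mu-c)/\Delta$ and $t=s_*/\Delta$. By (8),
$$\operatorname{Re}\mathbb E_Y\Psi\ge1-2\epsilon-36t^2\tau^2.$$
On the clean vectors, $\mathbb E_X|s-s_*|\le t\sigma$ and
$$\mathbb E_X\|z\|_2^2\le t^2\sum_j\|v^j\|^2\big(\sigma^2+\|\mu^j-c^j\|^2\big)\le51t^2\tau^2.$$
Apply Claim 3 of Lemma 2.1 to the uncorrupted vectors, and the bound $|\Psi+1|\le2$ to the others. This gives
$$\operatorname{Re}\mathbb E_Y\Psi\le-1+2\epsilon+87t\tau.$$
Combining the two estimates, $36(t\tau)^2+87t\tau\ge2-4\epsilon\ge0.04$. Hence $t\tau\ge1/2500$, and $\Delta=s_*/t\le10^4\tau$. ∎

### Proof of Lemma 2.4

Put $\theta=1/(4C_1^2)$. Fix an orthonormal eigenbasis of $W_c$. The *children* of $c$ are the points
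$$c\pm\tfrac12\sqrt{\theta\lambda(c)}\,w,$$
where $w$ ranges over the basis vectors with eigenvalue at least $\theta$. There are at most $2/\theta$ children.

Suppose that $\Delta=\|\mu-c\|>4C_1\sigma$, and let $u=(\mu-c)/\Delta$. Lemma 2.3 and (2) give
$$\frac{3\Delta}{4C_1}\le\sqrt{\lambda(c)}\le2\Delta,\qquad u^\top W_cu\ge\frac{\lambda(c)-\sigma^2}{\Delta^2}\ge2\theta.$$
Eigenvalues below $\theta$ contribute at most $\theta$ to $u^\top W_cu$. Since $W_c$ has trace one, some retained eigenvector has $\langle w,u\rangle^2\ge\theta$.

The step length $h=\frac12\sqrt{\theta\lambda(c)}$ lies between $\frac34\theta\Delta$ and $\sqrt\theta\,\Delta$. One child $c'$ therefore satisfies
$$\|\mu-c'\|^2\le\Delta^2-2h\sqrt\theta\,\Delta+h^2\le\left(1-\tfrac34\theta^{3/2}\right)\Delta^2.$$

A *round* starts from a center at some distance $\Delta_0$ from $\mu$ and expands its descendants to a sufficiently large constant depth. By the last inequality, some node of this tree is within $\max\{4C_1\sigma,\Delta_0/(2C_1)\}$ of $\mu$. The round returns the node $c''$ with the least value of $\lambda$. By (2) and Lemma 2.3,
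$$\|\mu-c''\|\le C_1\left(2\sigma+4C_1\sigma+\frac{\Delta_0}{2C_1}\right)\le\frac{\Delta_0}2+6C_1^2\sigma.$$
Each round solves $O(1)$ programs.

Start from the coordinate-wise median, which the views determine. In each coordinate, at least $0.01n$ uncorrupted values lie weakly on each side of the median, so its error is at most $10\sigma$. A group has at most $m^2$ coordinates, so the initial distance is at most $10m\sigma$. After $\lceil\log_2(10m)\rceil$ rounds, the distance is at most $(1+12C_1^2)\,\sigma$. ∎
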